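# Prime Implicates in Modal Logic: Global Consequence, Background Theories and Restricted Vocabularies

Claude

*Autonomous unpublished manuscript*

## Abstract

Bienvenu (2009a) proved that recognizing prime implicates in the modal logic $\mathcal K$ is PSPACE-complete. Her theorem concerns local consequence over an unrestricted vocabulary, and her article leaves global consequence and fixed vocabularies for future work. We determine the complexity of recognition in both settings, for the same notion of clause, in multi-modal $\mathcal K$ and hence in $\mathcal{ALC}$. Over the full vocabulary, recognition is EXPTIME-complete both for global consequence and for consequence modulo a global theory (a TBox). If a restricted vocabulary is part of the input, these two problems are 2EXPTIME-complete, and recognition under local consequence is coNEXPTIME-complete. At every fixed positive modal depth, recognition under local consequence is $\Pi_2^p$-complete over the full vocabulary and remains coNEXPTIME-complete over restricted ones. All lower bounds hold with one modality. In each setting, a formula has at most double exponentially many prime implicates up to equivalence, and a complete list can be computed.

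## 1. Introduction

The prime implicates of a formula are the strongest clauses that follow from it. They are used to compile knowledge bases, and their duals, the prime implicants, serve as explanations in abduction. Bienvenu (2009a) carried these notions over to the modal logic $\mathcal K$. She compared several definitions of a modal clause and selected one, called **D4**. For this definition she showed how to generate prime implicates and proved that recognizing them is PSPACE-complete.

Applications often require more than the local consequence relation used in that work. The axioms of an ontology hold at every point of a model, so consequences must be derived and compared globally, or modulo the axioms. Explanations must frequently be phrased in a prescribed vocabulary. Bienvenu proposes both extensions in her conclusion, and she identifies an obstacle: global axioms can produce infinite sequences of ever stronger implicates. An implicate may then fail to be prime without any prime implicate witnessing the failure, and it is no longer evident that recognition is decidable.

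This paper gives matching upper and lower bounds for these problems, collected in Figure 1. Over the full vocabulary and at unbounded modal depth, recognition is no harder than entailment for any of the consequence relations considered. Restricting the vocabulary raises the complexity to coNEXPTIME in the local case and to 2EXPTIME in the presence of global axioms.

Several earlier works are close to ours. Prime implicates modulo a theory were introduced for propositional logic by Marquis (1995). Raut (2015) studies their computation in the modal logic $\mathcal T$, for theories $\Box Y$ with $Y$ propositional. Bienvenu's thesis (2009b) considers background formulae and restricted vocabularies under local consequence. To our knowledge, the best previous bounds for recognition over a restricted vocabulary are those of the thesis, namely coNEXPTIME-hardness and membership in EXPSPACE. We claim no priority for that lower bound or for the PSPACE entry of Figure 1. We know of no previous decision procedure for recognition under global consequence or modulo arbitrary TBoxes.

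We also draw on the study of conservative extensions, which are coNEXPTIME-complete to recognize for local consequence (Ghilardi, Lutz, Wolter, & Zakharyaschev, 2006) and 2EXPTIME-complete for TBoxes (Ghilardi, Lutz, & Wolter, 2006). The ideas we borrow from these papers and from Lutz and Wolter (2011) are indicated where they are used.

Sections 2 and 3 fix the notation and state the main theorem. Section 4 shows that finitely many sequences of clauses account for all implicates. Section 5 treats recognition and generation, and Section 6 concludes. The proofs are gathered in the appendix.

## 2. Preliminary Definitions and Notation

We work in $\mathcal K_n$, which has operators $\Box_r,\Diamond_r$ for the modalities $r\in\{1,\dots,n\}$ and constants $\top,\bot$. It is a notational variant of $\mathcal{ALC}$ (Schild, 1991). We identify formulae with their negation normal forms and omit the subscript $1$. A *signature* $\Sigma$ is a set of variables and modalities, and a $\Sigma$-formula uses only symbols in $\Sigma$. Every signature we consider is either finite or *full*, that is, it contains all variables and all $n$ modalities. The input size $N$ includes $n$ in unary, and $\Sigma$ when it is finite.

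A world is always understood together with its model. A *$\Gamma$-model* is a model in which the formula $\Gamma$ is true everywhere, and a *$\Gamma$-world* is a world of such a model. A formula is *$\Gamma$-satisfiable* if it is true at some $\Gamma$-world. We write:

- $\alpha\models_\Gamma\beta$ if every $\Gamma$-world satisfying $\alpha$ satisfies $\beta$;
- $\alpha\models\beta$ for $\alpha\models_\top\beta$ (local consequence, or *entailment*);
- $\alpha\models_g\beta$ if every $\alpha$-world satisfies $\beta$ (global consequence).

We use the following standard facts (see Blackburn, de Rijke, & Venema, 2001). Satisfiability is PSPACE-complete, and $\Gamma$-satisfiability is in EXPTIME. Deciding whether a $\Gamma$-model exists is EXPTIME-hard already for $n=1$ (Chen & Lin, 1994). A satisfiable formula of modal depth $D$ with $M$ distinct subformulae has a tree model with at most $(M+1)^D$ worlds. In particular, satisfiability at fixed depth is in NP.

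As in definition **D4**, a *literal* is a propositional literal or a formula $\Box_r\alpha$ or $\Diamond_r\alpha$, whose *body* $\alpha$ is arbitrary. A *clause* is a disjunction of literals and a *term* is a conjunction of literals; both may be empty. For a clause $\lambda$, let $\psi_r(\lambda)$ be the disjunction of the bodies of its $\Diamond_r$-disjuncts, and let
$$X_r(\lambda)=\{\alpha\vee\psi_r(\lambda)\mid \Box_r\alpha\text{ is a disjunct of }\lambda\}.$$
Then $\Diamond_r\psi_r(\lambda)\models\lambda$, and $\Box_r\chi\models\lambda$ for each $\chi\in X_r(\lambda)$.

We often build a model by taking a disjoint union of models and adding a new root with edges to chosen worlds. The root is *$\Gamma$-supported* if all the models in the union are $\Gamma$-models. The union may be empty. Such roots have the following properties.

- **S1** A $\Gamma$-supported world that satisfies $\Gamma$ is a $\Gamma$-world.
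- **S2** Every $\Gamma$-supported world is a $\Box_r\Gamma$-world, for each $r$.
- **S3** Every $\Gamma$-world satisfies the same formulae as some $\Gamma$-supported world.
- **S4** If $\Gamma$ is not a tautology, some $\Gamma$-supported world falsifies $\Gamma$.

For S3, copy the valuation and the outgoing edges of the given world. For S4, take a deepest world falsifying $\Gamma$ in a finite tree countermodel. The next two lemmas relativize parts of Bienvenu's Theorems 1 and 3.

**Lemma 1.** *A term is true at some $\Gamma$-supported world if and only if it contains no complementary propositional literals and, for each conjunct $\Diamond_r\alpha$, the conjunction of $\alpha$ with the bodies of all $\Box_r$-conjuncts is $\Gamma$-satisfiable.*

**Lemma 2.** *Let $\lambda$ be a clause.*

1. *$\lambda$ is false at some $\Gamma$-supported world if and only if it has no complementary propositional disjuncts and $\Gamma\not\models_g\chi$ for all $r$ and all $\chi\in X_r(\lambda)$.*
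2. *Suppose that this is the case, and that the literal $l$ implies $\lambda$ at all $\Gamma$-supported worlds. Then $l$ is a propositional disjunct of $\lambda$, or $l=\Diamond_r\alpha$ with $\alpha\models_\Gamma\psi_r(\lambda)$, or $l=\Box_r\alpha$ with $\alpha\models_\Gamma\chi$ for some $\chi\in X_r(\lambda)$.*

Let $cl$ be the closure of the input formulae and $\top$ under subformulae and negation. A *basic formula* is a Boolean combination of members of $cl$. The *type* of a world is the set of members of $cl$ true there, and a *$\Gamma$-type* is the type of a $\Gamma$-world. For $\Gamma\in cl$, the $2^{O(N)}$ many $\Gamma$-types can be computed in exponential time.

A type determines the truth value of each basic formula. It is itself determined by its literals, and we identify it with their conjunction. By S1 and S3, Lemma 1 characterizes the $\Gamma$-satisfiability of any term that extends a $\Gamma$-type. For a type $t$, we put $\beta_{t,r}=\bigwedge\{\alpha\mid\Box_r\alpha\in t\}$.

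## 3. Prime Implicates Relative to a Theory and a Signature

We keep Bienvenu's definition and let the consequence relation and the signature vary.

**Definition 3.** A $\Sigma$-clause $\lambda$ is a *$\Sigma$-prime implicate* of $\varphi$ with respect to a consequence relation $\vdash$ if and only if:

1. $\varphi\vdash\lambda$;
2. every $\Sigma$-clause $\mu$ with $\varphi\vdash\mu\vdash\lambda$ satisfies $\lambda\vdash\mu$.

We consider $\models_g$ and the relations $\models_{\Gamma,\xi}$, where $\alpha\models_{\Gamma,\xi}\beta$ means $\xi\wedge\alpha\models_\Gamma\beta$. Here $\Gamma$ is a global theory and $\xi$ is a local background formula. Both are part of the input, and both may use symbols outside $\Sigma$. The original setting is $\Gamma=\xi=\top$ with $\Sigma$ full.

**Example 4.** Let $\Gamma=b\to\Diamond b$. The clauses $\Diamond b$ and $\Diamond(b\wedge\Diamond b)$ are equivalent modulo $\Gamma$, although the second is locally stronger. If $b$ is excluded from $\Sigma$, then $b$ has the implicates $\Diamond\top,\Diamond\Diamond\top,\dots$ modulo $\Gamma$. Each is strictly stronger than its predecessor, even modulo $\Gamma$.

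| Consequence relation | $\Sigma$ full | Finite $\Sigma$ in the input |
|---|---|---|
| $\models_{\top,\xi}$, inputs of modal depth at most a fixed $D\ge1$ | $\Pi_2^p$ | coNEXPTIME |
| $\models_{\top,\xi}$ | PSPACE | coNEXPTIME |
| $\models_{\Gamma,\xi}$ | EXPTIME | 2EXPTIME |
| $\models_g$ | EXPTIME | 2EXPTIME |

Figure 1: Complexity of prime implicate recognition.

**Theorem 5.** *Each recognition problem in Figure 1 is complete for the class shown. The upper bounds hold when $n$ is part of the input. The lower bounds hold for every fixed $n\ge1$, with $\xi=\top$.*

## 4. Candidate Clauses

Fix $\Sigma$ and $\Gamma\in cl$. For a $\Gamma$-type $t$, let $\Delta(t)$ consist of:

- the propositional $\Sigma$-literals in $t$;
- the literals $\Box_r\beta_{t,r}$ for $r\in\Sigma$;
- the literals $\Diamond_r(\delta\wedge\beta_{t,r})$ for $r\in\Sigma$ and $\Diamond_r\delta\in t$.

These sets are taken from Bienvenu's algorithm **GenPI**. Their bodies may contain symbols outside $\Sigma$, and they do not express that $\Gamma$ continues to hold further down. We correct both defects by replacing each body with a sequence of formulae.

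**Definition 6.** An *approximation* assigns to each basic formula $\alpha$ a sequence of $\Sigma$-formulae $[\alpha]^0,[\alpha]^1,\dots$ such that:

- **A1** $[\alpha]^{k+1}\models[\alpha]^k$;
- **A2** $\alpha\models_\Gamma[\alpha]^k$;
- **A3** if $\alpha\models_\Gamma\rho$ and $\rho$ is a $\Sigma$-formula, then $[\alpha]^k\models\rho$ for some $k$.

For $\theta\in\Delta(t)$, we obtain $\theta^k$ by replacing the body $\alpha$ of $\theta$ with $[\alpha]^k$. For propositional $\theta$, we put $\theta^k=\theta$.

We use two approximations. The *recursive* one unfolds the automaton of Lutz and Wolter (2011, Theorem 15):
$$\eta_t^0=\top,\qquad [\alpha]^k=\bigvee\{\eta_t^k\mid t\text{ is a }\Gamma\text{-type satisfying }\alpha\},\qquad \eta_t^{k+1}=\bigwedge_{\theta\in\Delta(t)}\theta^k .$$
The *direct* one is
$$[\alpha]^k=\alpha\wedge\Gamma^{(k)},\qquad\Gamma^{(0)}=\top,\qquad\Gamma^{(k+1)}=\Gamma\wedge\bigwedge_{r\in\Sigma}\Box_r\Gamma^{(k)}.$$

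**Lemma 7.** *The recursive construction is an approximation. If $\Gamma=\top$ and all members of $cl$ have depth at most $D$, it satisfies $[\alpha]^k\equiv[\alpha]^{D+1}$ for all $k>D$. The direct construction is an approximation whenever $\Sigma$ contains all symbols of $cl$.*

For $\varphi\in cl$, let $\mathcal T_\varphi$ be the set of $\Gamma$-types containing $\varphi$. A *selection* $c$ chooses some $c(t)\in\Delta(t)$ for each $t\in\mathcal T_\varphi$. It determines a sequence of $\Sigma$-clauses
$$\Lambda_c^k=\bigvee_{t\in\mathcal T_\varphi}c(t)^k,$$
each of which entails its predecessor.

**Theorem 8.** *For any approximation, $\varphi\models_\Gamma\Lambda^k_c$ for all $c$ and $k$. Every non-tautologous $\Sigma$-clause $\mu$ with $\varphi\models_\Gamma\mu$ is entailed by some $\Lambda_c^k$.*

## 5. Prime Implicate Recognition and Generation

### 5.1 Finding a Stronger Implicate

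One auxiliary problem serves for all entries of Figure 1. Its input consists of $\Sigma$, a $\Sigma$-clause $\lambda$, and formulae $\varphi,\xi,\Gamma,\Theta,\Theta'$. It asks for the existence of an *improvement*, by which we mean a $\Sigma$-clause $\mu$ with
$$\varphi\models_\Gamma\mu,\qquad \xi\wedge\mu\models_\Theta\lambda,\qquad \xi\wedge\lambda\not\models_{\Theta'}\mu .$$
An implicate of $\varphi_0$ with respect to $\models_{\Gamma,\xi}$ is prime exactly when it has no improvement for $\varphi=\xi\wedge\varphi_0$ and $\Theta=\Theta'=\Gamma$. We will need distinct theories for global consequence.

Call $\theta\in\Delta(t)$ *admissible* if $\xi\wedge\theta^k\models_\Theta\lambda$ for some $k$. By A2 and A3, every member of one approximating sequence for $\alpha$ is entailed by a member of any other. Admissibility therefore does not depend on the approximation.

**Theorem 9.** *An improvement exists if and only if there are a number $k$ and a $\Theta'$-world $w$ satisfying $\xi\wedge\lambda$ such that, for every $t\in\mathcal T_\varphi$, some admissible $\theta\in\Delta(t)$ has $\theta^k$ false at $w$.*

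**Lemma 10.** *The admissible literals can be computed in exponential time.*

Theorem 9 replaces the search for a clause by the search for one world. Over the full signature, this world needs only polynomially many successors, and only their types matter. This is analogous to the small witnesses in Bienvenu's algorithm **Test$\Diamond$PI**. Over a restricted signature we keep track of sets of types, as in the work on conservative extensions.

**Theorem 11.** *The existence of an improvement can be decided:*

1. *in exponential time, if $\Sigma$ is full;*
2. *in polynomial space, if $\Sigma$ is full and $\Gamma=\Theta=\Theta'=\top$, and in $\Sigma_2^p$ if the modal depth is also bounded by a constant;*
3. *in double exponential time, for any $\Sigma$;*
4. *in nondeterministic exponential time, for any $\Sigma$, if $\Gamma=\Theta=\Theta'=\top$.*

### 5.2 Recognition under Global Consequence

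Global consequence presents a further difficulty: a clause can globally imply $\lambda$ although none of its disjuncts does so locally. For instance, $a\models_g\Box a$.

Call a $\Sigma$-clause $\mu$ a *refinement* of $\lambda$ if $\varphi\models_g\mu$, $\mu\models\lambda$ and $\lambda\not\models_g\mu$. Refinements are the improvements for the instance with premise $\top$ and with $\xi=\Theta=\top$, $\Gamma=\varphi$, $\Theta'=\lambda$. The next theorem shows that there is just one other way for an implicate to fail to be prime.

**Theorem 12.** *Let $\lambda$ be a $\Sigma$-clause with $\varphi\models_g\lambda$.*

1. *Suppose that $\lambda$ is a tautology, or that $\varphi\not\models_g\chi$ for all $r$ and all $\chi\in X_r(\lambda)$. Then $\lambda$ is a $\Sigma$-prime implicate of $\varphi$ with respect to $\models_g$ if and only if it has no refinement.*
2. *Otherwise, fix $r$ and $\chi\in X_r(\lambda)$ with $\varphi\models_g\chi$. Then $\lambda$ is such a prime implicate if and only if it has no refinement and no $\Sigma$-clause is globally equivalent to $\chi$.*

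**Theorem 13.** *Given $\Sigma$ and a non-tautologous $\Sigma$-formula $\chi$, one can decide in exponential time whether some $\Sigma$-clause is globally equivalent to $\chi$.*

These results yield the algorithm in Figure 2.

> **Function TestGlobalPI**$(\lambda,\varphi,\Sigma)$
>
> (1) If $\varphi\not\models_g\lambda$, return **no**.
>
> (2) If $\lambda$ has a refinement, return **no**.
>
> (3) If $\lambda$ is a tautology, or no member of $\bigcup_rX_r(\lambda)$ is a global consequence of $\varphi$, return **yes**.
>
> (4) Choose $\chi\in\bigcup_rX_r(\lambda)$ with $\varphi\models_g\chi$. Return **no** if $\chi$ is globally equivalent to a $\Sigma$-clause, and **yes** otherwise.

Figure 2: Recognizing prime implicates under global consequence.

**Example 14.** Let $n=1$ and let $\Sigma$ be full. For any formula $\varphi$ and any implicate $\mu\models\Box\varphi$ having a box disjunct whose body follows globally from $\varphi$, we have $\Box\varphi\models_g\mu$. For $\varphi=a$ and for $\varphi=a\wedge b$, Lemma 2 shows that every implicate entailing $\Box\varphi$ has such a disjunct, so $\Box\varphi$ has no refinement. Step 4 separates the two cases. The clause $\Box a$ is not a prime implicate of $a$, because $a$ is itself a clause. The clause $\Box(a\wedge b)$ is a prime implicate of $a\wedge b$, which is not globally equivalent to any clause.

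### 5.3 Lower Bounds

The 2EXPTIME lower bounds come from conservative extensions of TBoxes, which we first reduce to the case of one modality. The remaining reductions are direct.

**Theorem 15.** *For every fixed $n\ge1$, and with $\xi=\top$, each problem in Figure 1 is hard for the class shown.*

### 5.4 Generating Prime Implicates

Each sequence $\Lambda_c^0,\Lambda_c^1,\dots$ contributes at most one prime implicate, and it can do so only if it stabilizes. Stabilization can be decided by means of uniform interpolation.

**Theorem 16.** *Let $\vdash$ be $\models_g$ or $\models_{\Gamma,\xi}$, and let $\Sigma$ be finite or full. Up to $\vdash$-equivalence, $\varphi$ has at most $2^{2^{O(N)}}$ $\Sigma$-prime implicates. A list containing a representative of each can be computed.*

The double exponential order of growth is attained already for local consequence (Bienvenu, 2009a, Theorem 21). We do not claim that the listed clauses imply every implicate: sequences that never stabilize, such as the one in Example 4, can prevent this.

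## 6. Conclusion and Future Work

We have determined the complexity of prime implicate recognition in $\mathcal K_n$ under global consequence, modulo theories, and over restricted signatures, and we have shown that the prime implicates can be generated in each case.

The results apply directly to abduction. A $\Sigma$-term $\kappa$ is a weakest $\Sigma$-term with $\kappa\models_{\Gamma,\xi}o$ exactly when $\neg\kappa$ is a $\Sigma$-prime implicate of $\neg o$. The first three rows of Figure 1 therefore also give the complexity of recognizing such terms.

Our generation procedure establishes computability, and we have not determined the optimal cost of generation. Another open direction is to treat logics such as $\mathcal{S}4$, where successors cannot be attached to a root as freely as in Lemma 1.

## Appendix A. Proofs

**Lemma 1.**

*Proof.* Necessity is clear. For sufficiency, give a new root a valuation satisfying the propositional conjuncts. For each conjunct $\Diamond_r\alpha$, add one $r$-edge to a $\Gamma$-world satisfying the stated conjunction. ∎

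**Lemma 2.**

*Proof.* Statement 1 is Lemma 1 for the term $\neg\lambda$. For statement 2, the term $\neg\lambda$ meets the conditions of Lemma 1 and $l\wedge\neg\lambda$ does not. The violated condition must involve $l$, which gives the three alternatives. ∎

**Lemma 7.**

*Proof.* For the recursive construction, A1 and A2 follow by induction on $k$. For A2, the induction hypothesis is that $t\models_\Gamma\eta_t^k$ for all $\Gamma$-types $t$. For A3 we prove the following claim.

*If $w$ satisfies $\eta_t^k$, then some $\Gamma$-world of type $t$ agrees with $w$ on all $\Sigma$-formulae of depth less than $k$.*

The case $k=0$ holds because $t$ is a $\Gamma$-type. Suppose that $w$ satisfies $\eta_t^{k+1}$. We build a root $v$ as follows.

- The variables of $\Sigma$ have their values at $w$, and the other variables of $cl$ have their values in $t$.
- For $r\in\Sigma$, consider each $r$-successor $w'$ of $w$ and each $\Gamma$-type $u$ that satisfies $\beta_{t,r}$ and has $\eta_u^k$ true at $w'$. Attach as an $r$-successor of $v$ the world that the induction hypothesis provides for $w'$ and $u$.
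- For $r\notin\Sigma$, attach the $r$-successors of some $\Gamma$-world of type $t$.

Since $w$ satisfies $\theta^k$ for all $\theta\in\Delta(t)$, the root satisfies every literal of $t$. It therefore has type $t$ and is a $\Gamma$-world by S1. For $r\in\Sigma$, every $r$-successor of $w$ has a counterpart below $v$, because $w$ satisfies $\Box_r[\beta_{t,r}]^k$. Every $r$-successor of $v$ is such a counterpart. So $v$ and $w$ agree on $\Sigma$-formulae of depth at most $k$. This proves the claim, and A3 follows by taking $k$ greater than the depth of $\rho$.

When $\Gamma=\top$, the same construction proves a variant: *if $w$ satisfies $\eta_t^k$, then some world agrees with $w$ on all $\Sigma$-formulae, and with $t$ on the members of $cl$ of depth less than $k$.* For $k=0$ we take $w$ itself. In the induction step, $v$ satisfies the literals of $t$ of depth at most $k$, and the counterparts agree on all $\Sigma$-formulae. Hence $\eta_t^{D+1}$ entails every $\Sigma$-consequence of $t$, including each $\eta_t^k$. With A1, this gives the second assertion.

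For the direct construction, A1 and A2 are immediate. Suppose that no $[\alpha]^k$ entails $\rho$. By compactness, some world satisfies $\alpha$, $\neg\rho$ and all $\Gamma^{(k)}$. Delete the edges of modalities outside $\Sigma$ and pass to the generated submodel. The result is a $\Gamma$-model, so $\alpha\not\models_\Gamma\rho$. ∎

**Theorem 8.**

*Proof.* By A2, $t\models_\Gamma\theta^k$ for all $\theta\in\Delta(t)$. This gives the first statement.

For the second, let $t\in\mathcal T_\varphi$. The term $t\wedge\neg\mu$ is not $\Gamma$-satisfiable, and $\mu$ has no complementary propositional disjuncts. By Lemma 1, one of the following holds:

(a) a propositional literal of $t$ is a disjunct of $\mu$;

(b) $\delta\wedge\beta_{t,r}\models_\Gamma\psi_r(\mu)$ for some $\Diamond_r\delta\in t$;

(c) $\beta_{t,r}\models_\Gamma\chi$ for some $r$ and $\chi\in X_r(\mu)$.

In case (b), $\delta\wedge\beta_{t,r}$ is $\Gamma$-satisfiable, so $\psi_r(\mu)$ is not the empty disjunction and $r\in\Sigma$. In case (c), $r$ also occurs in $\mu$. Using A3 in these two cases, we always obtain some $c(t)\in\Delta(t)$ with $c(t)^k\models\mu$ for some $k$. By A1, a single $k$ works for all $t$. ∎

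**Theorem 9.**

*Proof.* An improvement $\mu$ is not a tautology, so Theorem 8 gives $\Lambda_c^k\models\mu$ for some $c$ and $k$. Each $c(t)$ is then admissible. Any $\Theta'$-world satisfying $\xi\wedge\lambda\wedge\neg\mu$ falsifies every $c(t)^k$.

Conversely, let $c$ select the literals given by the condition. By A1, they remain false at $w$ when $k$ increases. For large $k$ we also have $\xi\wedge c(t)^k\models_\Theta\lambda$ for all $t$. Then $\Lambda_c^k$ is an improvement. ∎

**Lemma 10.**

*Proof.* We use the recursive approximation. Let $Z_k$ be the set of pairs $(u,t)$, with $u$ a $\Theta$-type and $t$ a $\Gamma$-type, such that $u\wedge\eta_t^k$ is $\Theta$-satisfiable. The set $Z_0$ contains all pairs, and $Z_{k+1}\subseteq Z_k$.

Let $C$ be a set $\Delta(t)$ or a singleton subset of one. Lemma 1 reduces the $\Theta$-satisfiability of
$$u\wedge\bigwedge_{\theta\in C}\theta^k \tag{1}$$
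to a propositional check and one test for each diamond conjunct. Each test involves at most two formulae of the form $[\alpha]^k$. If it involves two, they are $[\delta\wedge\beta_{t,r}]^k$ and $[\beta_{t,r}]^k$, and the first entails the second.

Thus each test concerns either a basic formula or a formula $\alpha'\wedge[\alpha]^k$ with $\alpha'$ basic. The former is answered from the list of $\Theta$-types. The latter is $\Theta$-satisfiable exactly when $Z_k$ contains a pair whose components satisfy $\alpha'$ and $\alpha$ respectively.

Taking $C=\Delta(t)$, we compute $Z_{k+1}$ from $Z_k$ in exponential time, by a rule that does not depend on $k$. The sequence is therefore constant after exponentially many steps. A literal $\theta$ is admissible exactly when, at this limit, (1) with $C=\{\theta\}$ is not $\Theta$-satisfiable for any $\Theta$-type $u$ containing $\xi$ and $\neg\lambda$. ∎

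For the first two parts of Theorem 11, let $\Sigma$ be full and use the direct approximation. Call a $\Theta'$-type *exposed* if some $\Theta'$-world of that type has a path, possibly of length zero, to a world falsifying $\Gamma$.

To compute the exposed types, draw an $r$-edge between $\Theta'$-types $u$ and $u'$ whenever $u'$ satisfies $\beta_{u,r}$. This gives a $\Theta'$-model in which each type is realized at itself, and every path in a $\Theta'$-model projects to a path in it. So $u$ is exposed exactly when it reaches a type omitting $\Gamma$ in this graph.

A *certificate* consists of a $\Theta'$-type $u$ containing $\xi$ and $\lambda$, and a set $S$ of at most $|cl|+n$ pairs $(r,u')$. We require that each such $u'$ be a $\Theta'$-type satisfying $\beta_{u,r}$, and that each $\Diamond_r\delta\in u$ have a pair $(r,u')\in S$ with $\delta\in u'$. A type *misses* $\alpha$ if it is exposed or does not satisfy $\alpha$. The certificate *refutes*:

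- a propositional literal, if the literal is not in $u$;
- $\Box_r\alpha$, if $u'$ misses $\alpha$ for some $(r,u')\in S$;
- $\Diamond_r\alpha$, if $u'$ misses $\alpha$ for all $(r,u')\in S$.

**Lemma 11.1.** *For full $\Sigma$, an improvement exists if and only if some certificate refutes an admissible member of $\Delta(t)$ for every $t\in\mathcal T_\varphi$.*

*Proof.* Take $w$ and $k$ as in Theorem 9, and let $u$ be the type of $w$. For each $\Diamond_r\delta\in u$, put in $S$ the type of an $r$-successor satisfying $\delta$. For each $r$, also put in the type of an $r$-successor falsifying $\Gamma^{(k)}$, if there is one. We show that $\theta$ is refuted whenever $\theta^k$ is false at $w$.

This is clear for propositional $\theta$. It holds for diamonds because the type of a $\Theta'$-world falsifying $\alpha\wedge\Gamma^{(k)}$ misses $\alpha$. Now let $\theta=\Box_r\beta_{t,r}$. If some $r$-successor falsifies $\Gamma^{(k)}$, then $S$ lists an exposed type for $r$. Otherwise, some $r$-successor falsifies a formula $\alpha$ with $\Box_r\alpha\in t$. Then $\Diamond_r\neg\alpha\in u$, and the type listed for this diamond does not satisfy $\beta_{t,r}$.

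Conversely, given a certificate, build a root with the valuation of $u$. For each $(r,u')\in S$, attach by an $r$-edge a $\Theta'$-world of type $u'$. If $u'$ is exposed, choose this world to have a path to a world falsifying $\Gamma$. The root has type $u$, so it is a $\Theta'$-world satisfying $\xi\wedge\lambda$. When $k$ exceeds the lengths of the chosen paths, $\theta^k$ is false at the root for every refuted $\theta$. Theorem 9 now applies. ∎

**Theorem 11.**

*Proof.* (1) There are $2^{O(N^2)}$ certificates. By Lemma 10, each can be tested for the condition of Lemma 11.1 in exponential time.

(2) No type is exposed, and $\theta$ is admissible exactly when $\xi\wedge\theta\models\lambda$. Certificates and types have polynomial size, so all enumerations and tests can be done in polynomial space.

At fixed depth, guess a certificate together with polynomial-size models of its types. It remains to check that every subset $t$ of $cl$ either is not a type, or omits $\varphi$, or has a refuted admissible literal in $\Delta(t)$. Failing to be a type and being admissible are both coNP properties. The whole check is therefore in coNP, and the problem is in $\Sigma_2^p$.

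(3) We use the recursive approximation. Let $F_k$ be the set of pairs $(u,Y)$, with $u$ a $\Theta'$-type and $Y$ a set of $\Gamma$-types, such that $u\wedge\bigwedge_{t\in Y}\neg\eta_t^k$ is $\Theta'$-satisfiable. Then $F_0$ consists of the pairs $(u,\emptyset)$, and $F_k\subseteq F_{k+1}$. For $C\subseteq\bigcup_t\Delta(t)$, apply Lemma 1 to the term
$$u\wedge\bigwedge_{\theta\in C}\neg\theta^k. \tag{2}$$
Each resulting test has the form $\alpha'\wedge\neg[\alpha_1]^k\wedge\dots\wedge\neg[\alpha_j]^k$ with $\alpha'$ basic. Let $Y'$ be the set of $\Gamma$-types satisfying some $\alpha_i$. The test succeeds exactly when $(u',Y')\in F_k$ for some $u'$ satisfying $\alpha'$. So $F_k$ determines whether (2) is $\Theta'$-satisfiable.

Now $(u,Y)\in F_{k+1}$ exactly when (2) is $\Theta'$-satisfiable for some $C$ meeting every $\Delta(t)$ with $t\in Y$. There are double exponentially many pairs and sets $C$, so the limit of the $F_k$ can be computed in double exponential time. The condition of Theorem 9 holds exactly when, at this limit, (2) is $\Theta'$-satisfiable for some $u$ containing $\xi$ and $\lambda$ and some set $C$ of admissible literals meeting every $\Delta(t)$ with $t\in\mathcal T_\varphi$.

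(4) We follow the small-model idea of Ghilardi, Lutz, Wolter, and Zakharyaschev (2006). Compute the admissible literals by Lemma 10. By Lemma 7 and Theorem 9, an improvement exists exactly when
$$\xi\wedge\lambda\wedge\bigwedge_{t\in\mathcal T_\varphi}\ \bigvee\{\neg\theta^{D+1}\mid\theta\in\Delta(t)\text{ admissible}\}$$
is satisfiable, where $D\le N$ bounds the depth of the members of $cl$. With shared subformulae, this formula has size $2^{O(N)}$, and its depth is at most $D+2$. If it is satisfiable, it has a model of size $2^{O(N^2)}$, which we guess and check. ∎

The proof of Theorem 12 uses a lemma that turns global implication into local implication.

**Lemma 12.1.** *Let $\mu$ and $\nu$ be $\Sigma$-clauses such that $\mu\models_g\nu$ and $\nu$ is false at some $\mu$-supported world. Then there is a $\Sigma$-clause $\mu'$ with $\mu\models_g\mu'$, $\mu'\models\mu$ and $\mu'\models\nu$.*

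*Proof.* By S1, every disjunct of $\mu$ implies $\nu$ at all $\mu$-supported worlds. Apply Lemma 2(2) with $\Gamma=\mu$. Keep the propositional disjuncts of $\mu$. Replace each $\Diamond_r\alpha$ by $\Diamond_r(\alpha\wedge\psi_r(\nu))$. Replace each $\Box_r\alpha$ by $\Box_r(\alpha\wedge\chi)$, where $\chi\in X_r(\nu)$ and $\alpha\models_\mu\chi$. These replacements do not change truth values in $\mu$-models, and every resulting literal entails both $\mu$ and $\nu$. ∎

**Theorem 12.**

*Proof.* A prime implicate clearly has no refinement.

(1) Suppose that $\lambda$ has no refinement, and let $\mu$ be a $\Sigma$-clause with $\varphi\models_g\mu\models_g\lambda$. If $\lambda$ is a tautology, then $\mu\models\lambda$, so $\lambda\models_g\mu$. Otherwise, Lemma 2(1) gives a $\varphi$-supported world falsifying $\lambda$, and this world is also $\mu$-supported. Take $\mu'$ from Lemma 12.1 with $\nu=\lambda$. Then $\varphi\models_g\mu'\models\lambda$. As $\mu'$ is not a refinement, $\lambda\models_g\mu'\models\mu$.

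(2) We have $\chi\models_g\Box_r\chi\models\lambda$, and so $\chi$ is not a tautology. By S4, some $\chi$-supported world falsifies $\chi$, and by S2 it is a $\lambda$-world. Hence $\lambda\not\models_g\chi$. A $\Sigma$-clause globally equivalent to $\chi$ would thus be an implicate strictly stronger than $\lambda$. This proves necessity.

For sufficiency, assume both conditions, and let $\mu$ be a $\Sigma$-clause with $\varphi\models_g\mu\models_g\lambda$. The clause $\Box_r(\chi\wedge\mu)$ follows globally from $\varphi$ and entails $\lambda$. It is not a refinement, so
$$\lambda\models_g\Box_r(\chi\wedge\mu). \tag{3}$$
Given any $\chi$-world $w$, add a root with a single $r$-edge to $w$. By S2 the root is a $\lambda$-world, so (3) shows that $w$ satisfies $\mu$. Thus $\chi\models_g\mu$.

Since $\mu$ is not globally equivalent to $\chi$, some $\mu$-world falsifies $\chi$. Hence $\Box_r\chi$ is false at some $\mu$-supported world. Moreover, $\mu\models_g\Box_r\chi$ by (3). Take $\mu'$ from Lemma 12.1 with $\nu=\Box_r\chi$. Then $\varphi\models_g\mu'\models\Box_r\chi\models\lambda$. As $\mu'$ is not a refinement, $\lambda\models_g\mu'\models\mu$. ∎

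For Theorems 13 and 16 we need a finite description of an infinite sequence of formulae. It is obtained by a standard greatest fixpoint argument.

**Lemma 13.1.** *Let the variables $\bar e=e_1,\dots,e_m$ occur only positively in $G,F_1,\dots,F_m$. Put $\varepsilon_i^0=\top$ and $\varepsilon_i^{k+1}=F_i(\bar\varepsilon^k)$, and let*
$$G^+=G(\bar e)\wedge\bigwedge_i(e_i\to F_i(\bar e)).$$
*For every $\alpha$ not containing $\bar e$, we have $G^+\models_g\alpha$ if and only if $G(\bar\varepsilon^k)\models_g\alpha$ for some $k$.*

*Proof.* In a $G^+$-model, $e_i$ implies $\varepsilon_i^k$ everywhere, by induction on $k$. Positivity then gives $G^+\models_gG(\bar\varepsilon^k)$ for all $k$, which proves one direction.

For the other, suppose that no $G(\bar\varepsilon^k)$ globally implies $\alpha$. By positivity, $\varepsilon_i^{k+1}\models\varepsilon_i^k$, so the formulae $G(\bar\varepsilon^k)$ become stronger with $k$. First-order compactness, applied to their standard translations, gives a model in which they all hold everywhere and $\alpha$ fails somewhere. We may take this model to be $\omega$-saturated. Make $e_i$ true exactly where all $\varepsilon_i^k$ are true.

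Let $H$ be positive in $\bar e$. By induction on $H$, if $H(\bar\varepsilon^k)$ holds at a world for all $k$, then so does $H(\bar e)$. For a disjunction, one disjunct holds for infinitely many $k$, and hence for all. For a diamond, saturation supplies one successor that works for all $k$. The other cases are immediate. Applying this to $G$ and the $F_i$, we obtain a $G^+$-model in which $\alpha$ fails somewhere. ∎

**Theorem 13.**

*Proof.* Let $cl$ be the closure of $\chi$ and $\top$, put $\Gamma=\chi$, and use the direct approximation. At $\chi$-supported worlds, $\theta^k$ and $\theta$ have the same truth value. Call $\theta\in\bigcup_t\Delta(t)$ *safe* if it implies $\chi$ at all $\chi$-supported worlds. Safety is decidable in exponential time: apply Lemma 1 to $u\wedge\theta$ for each type $u$ omitting $\chi$. Let $\Lambda^k$ be the disjunction of $\theta^k$ over all safe $\theta$.

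We claim that $\chi$ is globally equivalent to a $\Sigma$-clause if and only if:

(a) $\Delta(t)$ contains a safe literal for every $\chi$-type $t$; and

(b) $\Lambda^k\models_g\chi$ for some $k$.

If (a) holds, then $\chi\models_g\Lambda^k$ for all $k$ by Theorem 8. So (a) and (b) suffice.

Conversely, let the $\Sigma$-clause $\mu$ be globally equivalent to $\chi$. By S1, $\mu$ and $\chi$ agree at all $\chi$-supported worlds, and by S4 they are false at one of them. Theorem 8, with premise $\top$, gives in each $\Delta(t)$ a literal $\theta$ with $\theta^k\models\mu$ for some $k$. This literal is safe, so (a) holds. Furthermore, every safe $\theta$ implies $\mu$ at all $\chi$-supported worlds. By Lemma 2(2) and A3, $\theta^k\models\mu$ for large $k$. Hence $\Lambda^k\models\mu\models_g\chi$ for large $k$, which is (b).

It remains to decide (b). Let $q$ be a fresh variable. Obtain $\hat\theta$ from $\theta$ by conjoining $q$ to its body, if it has one, and let $\hat\Lambda$ be the disjunction of $\hat\theta$ over all safe $\theta$. Put $\omega=q\to(\chi\wedge\bigwedge_{r\in\Sigma}\Box_rq)$. By Lemma 13.1, (b) is equivalent to $\hat\Lambda\wedge\omega\models_g\chi$.

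The clause $\hat\Lambda$ may be exponentially long, but its bodies are Boolean combinations of members of the closure of $\omega$ and $\top$, which has linear size. We can therefore use type elimination (Pratt, 1979) over this closure. Start with the set $H$ of types containing $\omega$. Repeatedly delete $u$ from $H$ if there is no safe $\theta$ for which $u\wedge\hat\theta$ meets the conditions of Lemma 1, where "$\Gamma$-satisfiable" is read as "satisfied by a member of $H$". This takes exponential time.

A type realized in a $(\hat\Lambda\wedge\omega)$-model is never deleted. Conversely, choose for each surviving $u$ a suitable $\theta$, and take the corresponding witnesses as the successors of $u$. By induction on formulae, each $u$ has type $u$ in the resulting model, and so it also satisfies its chosen $\hat\theta$. Thus (b) holds exactly when all surviving types contain $\chi$. ∎

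For Theorem 15 we use two published results about formulae $\varphi_1,\varphi_2$ with arbitrarily many modalities. Let $\Sigma_0$ be the signature of $\varphi_1$, and assume that $\varphi_1$ is a conjunct of $\varphi_2$. Call $\varphi_2$ *conservative* over $\varphi_1$ if every $\Sigma_0$-formula that follows globally from $\varphi_2$ also follows globally from $\varphi_1$.

- Deciding conservativity is 2EXPTIME-hard (Ghilardi, Lutz, & Wolter, 2006).
- Conservativity holds if and only if every $\varphi_1$-world is $\Sigma_0$-bisimilar to a $\varphi_2$-world (Lutz & Wolter, 2011, Theorem 8).

**Lemma 15.1.** *The following problem is 2EXPTIME-hard. Given formulae $\zeta_1,\zeta_2$ using only modality $1$, and a finite signature $\Sigma$ that consists of this modality and of variables including those of $\zeta_1$, decide whether every $\Sigma$-formula following globally from $\zeta_1\wedge\zeta_2$ follows globally from $\zeta_1$.*

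*Proof.* Take $\varphi_1,\varphi_2$ as above. Let $\Sigma$ consist of modality $1$, the variables of $\Sigma_0$, a new variable $d$, and a new variable $p_s$ for each modality $s\in\Sigma_0$. Outside $\Sigma$ we use new variables $g$, $a'$ and $p'_s$, for each variable $a$ and modality $s$ of $\varphi_2$.

Obtain $\alpha^*$ from a $\Sigma_0$-formula $\alpha$ by replacing $\Box_s(\cdot)$ with $\Box(p_s\to\cdot)$ and $\Diamond_s(\cdot)$ with $\Diamond(p_s\wedge\cdot)$. Define $\alpha'$ in the same way for formulae over the signature of $\varphi_2$, using $p'_s$ and replacing each $a$ with $a'$. Let $E$ say that at most one of $d$ and the $p_s$ is true. Put
$$\zeta_1=E\wedge\Diamond d\wedge(\neg d\to\varphi_1^*),$$
$$\zeta_2=\big(g\to(\Box g\wedge\varphi_2')\big)\wedge\Big(\neg d\to\big(g\wedge\bigwedge_{a\in\Sigma_0}(a\leftrightarrow a')\wedge\bigwedge_{s\in\Sigma_0}\Box(p_s\leftrightarrow p'_s)\big)\Big).$$

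Suppose first that a $\Sigma_0$-formula $\rho$ witnesses non-conservativity. In a $(\zeta_1\wedge\zeta_2)$-model, the $g$-worlds encode a $\varphi_2$-model through the primed variables, so they satisfy $\rho'$. At worlds satisfying $\neg d$, the formulae $\alpha^*$ and $\alpha'$ agree for all $\Sigma_0$-formulae $\alpha$, by induction on $\alpha$. Hence $\zeta_1\wedge\zeta_2\models_g\neg d\to\rho^*$.

Now take a tree $\varphi_1$-model over $\Sigma_0$ in which $\rho$ fails somewhere. Mark with $p_s$ the worlds entered by an $s$-edge, and merge the relations. Add one $d$-world that is a successor of every world, including itself. This gives a $\zeta_1$-model in which $\neg d\to\rho^*$ fails somewhere.

Suppose next that $\varphi_2$ is conservative, and let $\mathfrak M$ be a $\zeta_1$-model. It suffices to show that each of its worlds is $\Sigma$-bisimilar to a $(\zeta_1\wedge\zeta_2)$-world. If $d$ holds everywhere, we simply make $g$ false.

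Otherwise the $\neg d$-worlds form a $\varphi_1$-model $\mathfrak M^\circ$, whose $s$-edges are the edges into $p_s$-worlds. Taking a disjoint union, we obtain a $\varphi_2$-model $\mathfrak N$ and a $\Sigma_0$-bisimulation $Z$ between $\mathfrak M^\circ$ and $\mathfrak N$ whose domain is all of $\mathfrak M^\circ$.

We build a model on the triples $(w,v,s)$ such that $w\in\mathfrak M$, $v\in\mathfrak N$, $s$ is $0$ or a modality of $\varphi_2$, and either $w\models d$ or $wZv$. At such a triple, the variables of $\Sigma$ have their values at $w$, each $a'$ has the value of $a$ at $v$, $g$ is true, and $p'_j$ is true exactly when $j=s$. There is an edge from $(w,v,s)$ to $(w_1,v_1,s_1)$ when:

- $w_1$ is a successor of $w$;
- $s_1=0$, or $v_1$ is an $s_1$-successor of $v$; and
- if $w\models\neg d$, then for every modality $j\in\Sigma_0$ we have $w_1\models p_j$ exactly when $s_1=j$.

The first projection is a $\Sigma$-bisimulation onto $\mathfrak M$. To lift an edge from $w$ to $w_1$, use $Z$ if $w\models\neg d$ and $w_1$ satisfies some $p_j$. In all other cases use any triple $(w_1,v_1,0)$.

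The second projection is a bisimulation from the model encoded by the primed variables to $\mathfrak N$. To lift a $j$-edge from $v$ to $v_1$, use $Z$ if $w\models\neg d$ and $j\in\Sigma_0$. In all other cases use $(w_1,v_1,j)$, where $w_1$ is a $d$-successor of $w$.

Thus $\zeta_1$ and $\varphi_2'$ hold at all triples. The remaining parts of $\zeta_2$ hold by construction. ∎

**Theorem 15.**

*Proof.* All constructions use only modality $1$.

*PSPACE and EXPTIME.* As observed by Bienvenu for local consequence, a contradictory clause is a prime implicate of $\varphi$ exactly when $\varphi\vdash\bot$. This is PSPACE-hard for $\models$, and EXPTIME-hard for $\models_g$ and $\models_{\Gamma,\top}$.

*$\Pi_2^p$ at depth one.* Given a quantified Boolean formula $\forall\bar x\exists\bar y\,B(\bar x,\bar y)$, put
$$\varphi=\Diamond\top\wedge\bigwedge_i(\Box x_i\vee\Box\neg x_i)\wedge B(\Box x_1,\dots,\Box x_m,\bar y).$$
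By Lemma 2, a clause entailing $\Diamond\top$ is equivalent to some $\Diamond\alpha$. If the quantified formula is true, every world is the only successor of some root satisfying $\varphi$. Then $\varphi\models\Diamond\alpha$ forces $\alpha$ to be a tautology, so $\Diamond\top$ is prime. If the quantified formula fails for the assignment $\bar a$ to $\bar x$, then $\Diamond(\bar x\ne\bar a)$ is a strictly stronger implicate.

*coNEXPTIME at depth one.* We use oracle-3-satisfiability, which is NEXPTIME-complete (Babai, Fortnow, & Lund, 1991). An instance is a Boolean formula $B(\bar z,\bar b_1,\bar b_2,\bar b_3,v_1,v_2,v_3)$ with $|\bar b_j|=m$. The question is whether some $A:\{0,1\}^m\to\{0,1\}$ makes $B$ true for all $\bar z,\bar b_1,\bar b_2,\bar b_3$ when $v_j=A(\bar b_j)$.

Call $U\subseteq\{0,1\}^m\times\{0,1\}$ *good* if every $\bar b$ occurs as a first component in $U$, and $B$ holds for all $\bar z$ whenever the three pairs $(\bar b_j,v_j)$ belong to $U$. A suitable $A$ exists exactly when a good set does.

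Let $\Sigma$ consist of modality $1$ and variables $x_1,\dots,x_m,y$. Let $U(w)$ be the set of values of $(\bar x,y)$ at the successors of $w$. With further variables $c_i$ and $h_j$, write
$$J_j(p,x)=(p\to\Box(h_j\to x))\wedge(\neg p\to\Box(h_j\to\neg x)).$$
Let $\varphi$ be the disjunction of
$$\bigwedge_i(\Box c_i\vee\Box\neg c_i)\wedge\Box(\bar x\ne\bar c)\qquad\text{and}\qquad\neg B\wedge\bigwedge_{j=1}^3\Big(\Diamond h_j\wedge J_j(v_j,y)\wedge\bigwedge_iJ_j(b_{j,i},x_i)\Big).$$
The first disjunct exhibits a missing first component, and the second exhibits three pairs violating $B$. So the variables outside $\Sigma$ can be reinterpreted to make $\varphi$ true at $w$ exactly when $U(w)$ is not good.

If there is no good set, every $\Sigma$-consequence of $\varphi$ is therefore a tautology, and $\Box\top$ is $\Sigma$-prime. If $U$ is good, read its members as conjunctions of literals. Then $\Diamond\neg\bigvee U\vee\bigvee_{u\in U}\Box\neg u$ is a non-tautologous implicate, and $\Box\top$ is not $\Sigma$-prime.

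*2EXPTIME modulo a theory.* Take $\zeta_1,\zeta_2,\Sigma$ from Lemma 15.1. Let $q$ be fresh and put $\Gamma=\zeta_1\wedge(q\to(\zeta_2\wedge\Box q))$. For a $\Sigma$-formula $\rho$, we have $\top\models_\Gamma\rho$ exactly when $\zeta_1\models_g\rho$, and $q\models_\Gamma\rho$ exactly when $\zeta_1\wedge\zeta_2\models_g\rho$. Every $\Sigma$-formula is equivalent to a conjunction of $\Sigma$-clauses. Hence $\Box\top$ is a $\Sigma$-prime implicate of $q$ exactly when the instance of Lemma 15.1 is positive.

*2EXPTIME for global consequence.* Put $\varphi=\Box(\zeta_1\wedge\zeta_2)$ and $\lambda=\Box\zeta_1$. If $\rho$ witnesses a negative instance, then $\Box(\zeta_1\wedge\rho)$ is a refinement of $\lambda$. To see that it does not follow globally from $\lambda$, add a root above a $\zeta_1$-world falsifying $\rho$ and use S2.

Suppose instead that the instance is positive, and let $\mu$ be a non-tautologous $\Sigma$-clause with $\varphi\models_g\mu$. By S2, $\mu$ holds at all $(\zeta_1\wedge\zeta_2)$-supported worlds. Lemma 2(1) gives $\chi\in X_1(\mu)$ with $\zeta_1\wedge\zeta_2\models_g\chi$, and hence $\zeta_1\models_g\chi$. In a $\lambda$-model, the worlds with a $1$-predecessor are closed under $1$-successors and satisfy $\zeta_1$, so they satisfy $\chi$. Thus $\lambda\models_g\Box\chi\models\mu$, and $\lambda$ is $\Sigma$-prime. ∎

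**Theorem 5.**

*Proof.* For the first three rows, test whether $\lambda$ is an implicate and use Theorem 11 to exclude improvements. For the last row, the algorithm in Figure 2 is correct by Theorem 12. Its second step takes exponential time for full $\Sigma$ and double exponential time in general, by Theorem 11. Its other steps take exponential time, by Theorem 13. The lower bounds are Theorem 15. ∎

**Theorem 16.**

*Proof.* Use the recursive approximation. For $\models_{\Gamma,\xi}$, take the premise $\xi\wedge\varphi$. For $\models_g$, take the theory $\varphi$ and the premise $\top$.

Let $\lambda$ be a non-tautologous prime implicate. By Theorem 8, $\Lambda_c^k\models\lambda$ for some $c$ and $k$. By primality, $\lambda$ is $\vdash$-equivalent to $\Lambda_c^j$ for all $j\ge k$. So each selection accounts for at most one equivalence class. There are $2^{2^{O(N)}}$ selections, and the tautologies account for at most one further class.

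For computability, we use the following result of Lutz and Wolter (2011, Theorems 12 and 18). Given a formula $T$ and a subset of its signature, one can decide whether $T$ has a *uniform interpolant*, and compute one if so. This is a formula over the subset that has the same global consequences over the subset as $T$.

Introduce a variable $e_t$ for each type $t$ of the theory. Obtain $F_t$ and $\hat\Lambda_c$ from the definitions of $\eta_t^{k+1}$ and $\Lambda_c^k$ by writing $e_u$ in place of each $\eta_u^k$. In the notation of Lemma 13.1, we then have $\varepsilon_t^k=\eta_t^k$. For $\models_g$, let $G=\hat\Lambda_c$. For $\models_{\Gamma,\xi}$, let $G=\Gamma\wedge((a\wedge\xi)\to\hat\Lambda_c)$ with $a$ fresh. In both cases,
$$G(\bar\varepsilon^k)\models_gG(\bar\varepsilon^j)\quad\text{if and only if}\quad\Lambda_c^k\vdash\Lambda_c^j .$$
In the second case, a counterexample to the right-hand side gives one to the left-hand side by making $a$ true only at the offending world.

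By Lemma 13.1, the sequence $\Lambda_c^k$ is eventually constant up to $\vdash$-equivalence exactly when $G^+$ has a uniform interpolant $I$ for its signature without the $e_t$. We decide this for each $c$. When $I$ exists, we search for a $k$ with $G(\bar\varepsilon^k)\models_gI$. The search terminates by Lemma 13.1, and the sequence is constant from $k$ on. We output $\Lambda_c^k$ if the recognition algorithm accepts it. Finally, we test one tautologous $\Sigma$-clause in the same way, if there is one. ∎
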